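# Optimal Positively Correlated Distributions and $D$-optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x\in[0,1]^n$ have integer sum $k$. Singh and Xie reduced $D$-optimal design in dimension $m$ to finding a random $k$-set that contains every $m$-set $T$ with probability at least $\alpha^m\prod_{i\in T}x_i$. We ask how many extra elements are needed to reach $\alpha=1$, and which $\alpha$ is best when none are allowed. We answer both questions exactly. We first show that $\alpha=1$ is attained by Sampford's sampling formula used at the random size $k+J$, where $J$ is the number of descents of a uniform permutation of $m$ letters. The maximum overflow $m-1$ is optimal, and the mean $(m-1)/2$ is optimal among overflow laws that depend only on $m$. We then prove that the best constant without overflow is $\alpha(m,k)=\big[\frac{k!}{(k-m)!\,k^m}\big]^{1/m}$. Finally, we obtain a deterministic rounding algorithm with this ratio for $D$-optimal design with prior information and any number of strata whose quotas are at least $k\ge m$. If each quota may be exceeded by $m-1$, the rounding loses nothing.

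## 1. Introduction

In the $D$-optimal design problem, one selects $k$ of the vectors $a_1,\dots,a_n\in\mathbb R^m$ to maximize $[\det(\sum_{i\in S}a_ia_i^\top)]^{1/m}$. By the Cauchy–Binet formula, this determinant is a sum of nonnegative weights, one for each $m$-subset $T$ of the selected set $S$. Its continuous relaxation credits $T$ with the fraction $\prod_{i\in T}x_i$ of that weight. Singh and Xie [18] observed that a fractional solution can therefore be rounded without looking at the vectors. It suffices to draw a $k$-set $S$ such that

$$\mathbb P[T\subseteq S]\ \ge\ \alpha^m\prod_{i\in T}x_i\qquad\text{whenever }|T|=m.\tag{1}$$

They called such a distribution $m$-wise $\alpha$-positively correlated, and constructed one with $\alpha=1/e$.

Independent rounding satisfies (1) with $\alpha=1$, but it can exceed the budget by order $\sqrt k$ with constant probability. At the other extreme, a distribution on $k$-sets with marginals exactly $x$ may be forced to have $\alpha=0$. For $x=(1,\dots,1,\frac12,\frac12)$, it never selects both of the last two elements. This suggests the question studied here: *by how much must the budget be exceeded to obtain the lower bounds of independent rounding on all sets of at most $m$ elements?* The answer does not depend on $k$ or $n$, and it is given by the Eulerian numbers. It also determines the best constant in (1).

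Section 2 states the problem, reviews earlier work and lists the results. Section 3 constructs the distribution with overflow. Section 4 converts it to a distribution on $k$-sets and proves optimality. Section 5 treats stratified designs and derandomization, and Section 6 concludes. The longer proofs are in Appendix A.

*Notations:* We write $[n]=\{1,\dots,n\}$, $(z)_t=z(z-1)\cdots(z-t+1)$, and $\Delta(n,k)=\{x\in[0,1]^n:\sum_ix_i=k\}$ for an integer $k\ge1$. For $T\subseteq[n]$, we let $x^T=\prod_{i\in T}x_i$ and $x(T)=\sum_{i\in T}x_i$, and $\mathbf 1_T$ is the indicator vector of $T$. Throughout, $y_i=1-x_i$. For an event $\mathcal E$, we write $\mathbb E[Z;\mathcal E]$ for the expectation of $Z$ times the indicator of $\mathcal E$.

## 2. Problem Formulation, Related Literature and Contributions

### 2.1. Problem Formulation

**Definition 1.** A random set $S\subseteq[n]$ is *$m$-wise $\alpha$-positively correlated* with respect to $x$ if $\mathbb P[T\subseteq S]\ge\alpha^{|T|}x^T$ for every $T\subseteq[n]$ with $|T|\le m$.

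The definition in [18] constrains only the sets with $|T|=m$. Our constructions satisfy the stronger Definition 1, which we need in Section 5. Our upper bound on $\alpha$ holds already for the original definition.

For $k\ge m$, let

$$\alpha(m,k)=\left[\frac{(k)_m}{k^m}\right]^{1/m}.$$

This is the geometric mean of $1,\,1-\frac1k,\dots,1-\frac{m-1}k$. It is nondecreasing in $k$, nonincreasing in $m$, and larger than $1/e$. It also equals $1-\frac{m-1}{2k}+O(m^2/k^2)$.

The Eulerian number $A(m,h)$ counts the permutations of $[m]$ with $h$ descents. The *Eulerian law of order $m$* is $\mathbb P[J=h]=A(m,h)/m!$ for $0\le h\le m-1$, and its mean is $(m-1)/2$. We use two classical identities [8, Section 6.2]:

$$A(m,h)=(h+1)A(m-1,h)+(m-h)A(m-1,h-1),\tag{2}$$

$$\mathbb E\,(z+J)_m=z^m\quad\text{for all real }z\qquad\text{(Worpitzky's identity).}\tag{3}$$

Our application is the *stratified $D$-optimal design problem*. The experiments are partitioned into strata $N_1,\dots,N_r$ with quotas $1\le k_s\le|N_s|$. A positive semidefinite matrix $C$, possibly zero, represents prior information. The problem is

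$$w^*=\max\left\{f(x):=\Big[\det\Big(C+\sum_{i\in[n]}x_ia_ia_i^\top\Big)\Big]^{1/m}:\ x(N_s)=k_s\ \ \forall s\in[r],\ \ x\in\{0,1\}^n\right\}.\tag{4}$$

Replacing $\{0,1\}^n$ by $[0,1]^n$ gives a convex relaxation, whose value we denote by $\hat w$. The case $r=1$, $C=0$ is $D$-optimal design without repetitions.

### 2.2. Related Literature

The closest work is [18]. It proves (1) with $\alpha=\max\{1/e,\,(1+\frac k{k-m+1})^{-1}\}$, and with $\alpha=1-\epsilon$ when $k\ge\frac{4m}\epsilon+\frac{12}{\epsilon^2}\log\frac1\epsilon$. For designs with repetitions, it shows that Nikolov's sampling with replacement [14] has ratio $\alpha(m,k)$. That procedure outputs a multiset and does not satisfy (1) with this constant.

Near-independence in dependent rounding was studied by Byrka et al. [6] and Harris et al. [9]. Their bounds carry error terms that depend on how fractional $x$ is, or on how many coordinates may remain unrounded. Our building block is Sampford's design [17], which has marginals exactly $x$ and is negatively dependent [5].

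For $D$-optimal design without repetitions, further algorithms use proportional volume sampling [16] and local search [13, 12]. In particular, Lau and Zhou [12] prove the ratio $(k-m-1)/k$. Lau, Wang and Zhou [11] recover $\alpha(m,k)$ with repetitions by interlacing polynomials, and leave open the extension of their method to designs without repetitions.

Partition and matroid constraints were studied in [15, 20]. Constant ratios for $f$ were obtained recently for partition matroids [2, 19] and for general matroids. In the latter case the ratios are about $e^{-14}$ deterministically [1] and about $e^{-2}$ with randomization [1, 10]. These results need no lower bound on the quotas, but the stated ratios do not tend to $1$ as the quotas grow. The knapsack rounding of [12] gives $1-O(\epsilon)$ when the quotas are at least $2m/\epsilon$, with each constraint satisfied with probability $1-e^{-\Omega(\epsilon m)}$.

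### 2.3. Contributions

1. For every $x\in\Delta(n,k)$, we give an explicit $m$-wise $1$-positively correlated set of size at most $k+J$, where $J$ is Eulerian of order $m$ (Theorem 1). No overflow law that works for all $k$ and $x$ has a smaller maximum or a smaller mean (Proposition 4).
2. We prove that $\alpha(m,k)$ is the largest constant for which (1) can always be met by a random $k$-set (Theorem 2). This gives a sharp inequality for arbitrary hypergraphs (Corollary 2).
3. We round the relaxation of (4) deterministically with ratio arbitrarily close to $\alpha(m,\min_sk_s)$, provided that all quotas are at least $m$. Every quota is met exactly, and the number of strata does not affect the ratio. With $m-1$ extra experiments per stratum, the rounding is lossless for arbitrary quotas (Theorem 3).

For example, quotas of $2m$ give a ratio of at least $2/e\approx0.736$. The corresponding bounds of [18, 12] without repetitions are at most $1/2$, even for one stratum.

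## 3. Positive Correlation with an Eulerian Overflow

In this section, we describe the sampling procedure and derive a recurrence for its inclusion probabilities. We then solve the recurrence using (2). Fix $x\in\Delta(n,k)$. Coordinates equal to zero can be deleted, so we assume $x\in(0,1]^n$.

### 3.1. Sampling Algorithm and Its Implementation

Let $B$ contain each $i\in[n]$ independently with probability $x_i$. For $R\subseteq[n]$, define

$$P(R)=\mathbb P[B=R],\qquad v(R)=\sum_{i\notin R}x_i,\qquad u(R)=\sum_{i\in R}y_i .$$

Note that

$$u(R)-v(R)=|R|-k.\tag{5}$$

For $k\le j<n$, define a distribution on the $j$-subsets of $[n]$ by

$$\mu_j(R)=\frac{P(R)\,v(R)}{W_j},\qquad W_j=\mathbb E\big[v(B);\,|B|=j\big].\tag{6}$$

Here $W_j>0$. Indeed, at most $k$ coordinates of $x$ equal $1$, and every $j$-set containing them has positive weight. For $j\ge n$, let $\mu_j$ be the point mass at $[n]$.

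The distribution $\mu_k$ is Sampford's design [17]. We use the same formula at larger sizes, without rescaling $x$.

> **Algorithm 1** (Sampling with Eulerian Overflow)
>
> 1. Draw $J$ from the Eulerian law of order $m$.
> 2. Draw $R$ from $\mu_{k+J}$.
> 3. Output $R$.

To implement Step 2 for $j<n$, note that $P(R)v(R)$ is the coefficient of $\theta$ in $\prod_{i\in R}x_i\prod_{i\notin R}y_i(1+\theta x_i)$. Tabulate the products $\prod_{l\ge i}\big(x_lz+y_l(1+\theta x_l)\big)$ modulo $\theta^2$ and $z^{j+1}$, for $i=n,\dots,1$. The table gives the total weight of the completions of any decision on the elements $1,\dots,i-1$. The elements can thus be sampled one at a time, and Algorithm 1 takes $O(n(k+m)+m^2)$ arithmetic operations.

### 3.2. A Recurrence for the Inclusion Probabilities

Let $\pi_j(T)$ be the probability that a set drawn from $\mu_j$ contains $T$. For an integer $b$ with $0\le b<n-k$, let $\mathbb P_b$ and $\mathbb E_b$ denote probability and expectation conditioned on $|B|=k+b$. We begin with two elementary lemmas.

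**Lemma 1.** *Let $0\le b<n-k$ and $\tau=\mathbb E_b[v(B)]$. For every $i\in[n]$,*

$$\mathbb E_b\big[v(B)+bx_i\,;\ i\notin B\big]=y_i\tau .$$

*Proof.* If $i\in R$, $l\notin R$ and $R'=(R\setminus\{i\})\cup\{l\}$, then $P(R)\,y_ix_l=P(R')\,x_iy_l$. Summing over all such pairs $(R,l)$ with $|R|=k+b$ gives

$$y_i\,\mathbb E_b[v(B);\,i\in B]=x_i\,\mathbb E_b[u(B);\,i\notin B].$$

Now substitute $u(B)=v(B)+b$ from (5), and add $y_i\,\mathbb E_b[v(B);\,i\notin B]$ to both sides. $\square$

Taking $b=0$ recovers Sampford's theorem, which is trivial when $k=n$:

$$\pi_k(\{i\})=x_i.\tag{7}$$

The next lemma is a special case of Efron's monotonicity theorem [7].

**Lemma 2.** *Let $B'$ be a random set whose elements are chosen independently. For each element $l$, the probability $\mathbb P[\,l\in B'\mid |B'|=s\,]$ is nondecreasing in $s$, over the values of $s$ that have positive probability.*

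*Proof.* Let $x_l=\mathbb P[l\in B']$ and $q_s=\mathbb P[|B'\setminus\{l\}|=s]$. The conditional probability equals $x_lq_{s-1}/(x_lq_{s-1}+y_lq_s)$. The sequence $(q_s)$ is supported on an interval and is log-concave by Newton's inequalities. Hence $q_{s-1}q_{s'}\le q_sq_{s'-1}$ for $s<s'$, and cross-multiplication gives the claim. $\square$

The main estimate limits how much the mean of $v(B)$ can fall when $B$ is required to contain $T$.

**Proposition 1.** *Let $|T|=m$, $1\le b\le m-1$ and $k+b<n$, and suppose $\mathbb P_b[T\subseteq B]>0$. Put*

$$\tau=\mathbb E_b[v(B)],\qquad \tau_T=\mathbb E_b[v(B)\mid T\subseteq B],\qquad D=\sum_{i,l\in T,\ i\ne l}x_iy_l .$$

*Then $b(m-b)(\tau-\tau_T)\le D\,\tau$.*

*Proof.* See Appendix A.1. $\square$

It implies the following inequality, whose coefficients match those of (2).

**Proposition 2.** *For every $T\subseteq[n]$ with $|T|=m$ and every integer $1\le b\le m-1$,*

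$$b\,\pi_{k+b-1}(T)+(m-b)\,\pi_{k+b}(T)\ \ge\ \sum_{i\in T}x_i\,\pi_{k+b-1}(T\setminus\{i\}).\tag{8}$$

*Proof.* See Appendix A.2. $\square$

### 3.3. Analysis of Sampling Algorithm 1

Sets with fewer than $m$ elements are handled by padding.

**Observation 1.** *Append to $x$ a set $E$ of $L$ new coordinates equal to $1$, and let $\pi'$ denote the inclusion probabilities for the new vector. Then $\pi'_{k+L+h}(T\cup E')=\pi_{k+h}(T)$ for all $h\ge0$, $T\subseteq[n]$ and $E'\subseteq E$.*

Indeed, every set of positive weight contains $E$, and adjoining $E$ changes neither $P(R)$ nor $v(R)$. We can now prove the first main result.

**Theorem 1.** *For all integers $m,k\ge1$ and all $x\in\Delta(n,k)$, the output $R$ of Algorithm 1 satisfies $k\le|R|\le k+J\le k+m-1$ and*

$$\mathbb P[T\subseteq R]\ \ge\ x^T\qquad\text{for every }T\subseteq[n]\text{ with }|T|\le m.$$

*Proof.* The size bounds follow from $|R|=\min\{n,k+J\}$. By Observation 1, it suffices to show, for every $x$ and every $T$ with $|T|=m$, that

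$$\sum_{h=0}^{m-1}A(m,h)\,\pi_{k+h}(T)\ \ge\ m!\,x^T .$$

We use induction on $m$. The case $m=1$ is (7). For $m\ge2$,

$$\begin{aligned}
\sum_{h=0}^{m-1}A(m,h)\,\pi_{k+h}(T)
&=\sum_{b=1}^{m-1}A(m-1,b-1)\big[b\,\pi_{k+b-1}(T)+(m-b)\,\pi_{k+b}(T)\big]\\
&\ge\sum_{i\in T}x_i\sum_{b=1}^{m-1}A(m-1,b-1)\,\pi_{k+b-1}(T\setminus\{i\})\\
&\ge\sum_{i\in T}x_i\,(m-1)!\,x^{T\setminus\{i\}}=m!\,x^T .
\end{aligned}$$

The three lines use (2), Proposition 2 and the induction hypothesis, respectively. $\square$

Padding also gives a monotonicity property that we need in the next section.

**Corollary 1.** *For every $T\subseteq[n]$, the probability $\pi_j(T)$ is nondecreasing in $j\ge k$.*

*Proof.* Apply (8) with $b=j-k+1$ to the set $T\cup E$ of Observation 1, with $L$ large. Keeping only the terms $i\in E$ on the right gives

$$b\,\pi_j(T)+(|T|+L-b)\,\pi_{j+1}(T)\ge L\,\pi_j(T).$$

Divide by $L$ and let $L\to\infty$. $\square$

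## 4. The Optimal Constant for Samples of Fixed Size

In this section, $k\ge m$, and we remove the overflow by discarding elements uniformly at random. A given $m$-subset of a $(k+h)$-set survives with probability $(k)_m/(k+h)_m$. To offset this, we reweight the Eulerian law by $(k+h)_m$. By (3), the normalizing constant is exactly $k^m$.

> **Algorithm 2** (Sampling Exactly $k$ Elements)
>
> 1. Draw $h\in\{0,\dots,m-1\}$ with probability $\dfrac{A(m,h)}{m!}\cdot\dfrac{(k+h)_m}{k^m}$.
> 2. Draw $R$ from $\mu_{k+h}$.
> 3. Output a uniformly random $k$-subset $S$ of $R$.

### 4.1. Analysis of Sampling Algorithm 2

The following estimate takes care of the sets with fewer than $m$ elements.

**Lemma 3.** *If $1\le t\le m\le k$ and $J$ is Eulerian of order $m$, then*

$$\frac{(k)_t}{k^m}\;\mathbb E\,(k+J-t)_{m-t}\ \ge\ \alpha(m,k)^t .$$

*Proof.* See Appendix A.3. $\square$

**Proposition 3.** *The output of Algorithm 2 is $m$-wise $\alpha(m,k)$-positively correlated with respect to $x$.*

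*Proof.* Let $|T|=t$ with $1\le t\le m$. Given $h$ and $R\supseteq T$, Step 3 keeps $T$ with probability $(k)_t/(|R|)_t\ge(k)_t/(k+h)_t$. Thus, with $J$ Eulerian of order $m$,

$$\begin{aligned}
\mathbb P[T\subseteq S]&\ge\frac{(k)_t}{k^m}\,\mathbb E\big[(k+J-t)_{m-t}\,\pi_{k+J}(T)\big]\\
&\ge\frac{(k)_t}{k^m}\,\mathbb E\big[(k+J-t)_{m-t}\big]\;\mathbb E\big[\pi_{k+J}(T)\big]\ \ge\ \alpha(m,k)^t\,x^T .
\end{aligned}$$

The second inequality is Chebyshev's inequality for two nondecreasing functions of $J$, which applies by Corollary 1. The third uses Lemma 3 and Theorem 1. $\square$

### 4.2. Tightness of the Bounds

Take $x=(k/n,\dots,k/n)$, and suppose that a random set $R$ satisfies $\mathbb P[T\subseteq R]\ge\alpha^mx^T$ for all $m$-sets $T$. Summing over $T$ gives

$$\mathbb E\,(|R|)_m\ \ge\ \alpha^m\,k^m\,\frac{(n)_m}{n^m}.\tag{9}$$

Call the law of a nonnegative integer random variable $J$ *admissible* if the following holds for all $n$, $k$ and $x\in\Delta(n,k)$: some $m$-wise $1$-positively correlated set has size stochastically dominated by $k+J$. The Eulerian law is admissible by Theorem 1.

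**Proposition 4.** *Every admissible law satisfies:*

*(i) $\mathbb P[J\ge m-1]>0$;*

*(ii) $\mathbb E J\ge(m-1)/2$;*

*(iii) $\mathbb E\,(k+J)_m\ge k^m$ for every integer $k\ge1$, with equality for all $k$ only if the law is Eulerian.*

*Proof.* See Appendix A.4. $\square$

The second main result follows.

**Theorem 2.** *Let $k\ge m\ge1$. For every $n\ge k$ and $x\in\Delta(n,k)$, Algorithm 2 outputs an $m$-wise $\alpha(m,k)$-positively correlated $k$-set. Conversely, if $\alpha>\alpha(m,k)$ and $n$ is large enough, no random $k$-set satisfies (1) for $x=(k/n,\dots,k/n)$.*

*Proof.* The first statement is Proposition 3. For the second, (9) gives $(k)_m\ge\alpha^mk^m(n)_n^{0}\,(n)_m/n^m$, that is, $\alpha^m\le\alpha(m,k)^m\,n^m/(n)_m$. The last factor tends to $1$ as $n\to\infty$. $\square$

Theorem 2 uses no property of determinants, so it applies to any hypergraph. Relaxations over a capped simplex were used in [3, 4] to approximate densest subgraphs and subhypergraphs additively. The following bound has no error term.

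**Corollary 2.** *Let $k\ge m$, and let $\mathcal H$ be an $m$-uniform hypergraph in which every $k$ vertices span at most $\delta\binom km$ edges. Draw $m$ vertices independently from a distribution whose atoms are at most $1/k$. Then they form an edge with probability at most $\delta$.*

*Proof.* Write the distribution as $x/k$ with $x\in\Delta(n,k)$, and let $S$ be the output of Algorithm 2. The probability in question is

$$\frac{m!}{k^m}\sum_{T\in\mathcal H}x^T\ \le\ \binom km^{-1}\sum_{T\in\mathcal H}\mathbb P[T\subseteq S]\ \le\ \delta .\qquad\square$$

Large complete hypergraphs show that the bound $\delta$ cannot be multiplied by any factor smaller than $1$.

## 5. Approximation Algorithm for the Stratified $D$-optimal Design Problem

We now return to (4). Let $p(z)=\det(C+\sum_iz_ia_ia_i^\top)$. Let $m_s\in[m]$ be any upper bound on the dimension spanned by the vectors of stratum $s$; one can always take $m_s=m$.

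**Observation 2.** *The polynomial $p$ is multi-affine, has nonnegative coefficients and has degree at most $m$. Each of its monomials contains at most $m_s$ variables from $N_s$.*

To see this, write $C$ as a sum of rank-one positive semidefinite matrices and apply the Cauchy–Binet formula. Only linearly independent sets of $m$ vectors contribute.

Suppose that $k_s\ge m_s$ for all $s$, and put $\alpha=\min_s\alpha(m_s,k_s)$. Run Algorithm 2 independently in each stratum, with parameters $(m_s,k_s)$. The set $T$ of any monomial of $p$ is then selected with probability at least

$$\prod_{s\in[r]}\alpha^{|T\cap N_s|}\,x^{T\cap N_s}\ \ge\ \alpha^mx^T .$$

Hence $\mathbb E\,p(\mathbf 1_S)\ge\alpha^mp(x)$. The exponent $|T|$ in Definition 1 is what makes this bound independent of $r$.

### 5.1. Deterministic Implementation

As in [18], we use conditional expectations and compute them as coefficients of a polynomial. We first treat a single stratum.

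**Proposition 5.** *Let $q$ be a multi-affine polynomial in $n$ variables, and let $S$ be the output of Algorithm 1 or 2 for a rational $x\in\Delta(n,k)$. One can find a set $S^*$ in the support of $S$ with $q(\mathbf 1_{S^*})\ge\mathbb E\,q(\mathbf 1_S)$, using $O(n^4)$ evaluations of $q$ and polynomially many arithmetic operations.*

*Proof.* Assume $x>0$ as before. Both algorithms choose $h$ with a known probability and draw $R$ from $\mu_j$, where $j=\min\{n,k+h\}$. They then output a uniform $\ell$-subset of $R$, where $\ell=j$ in Algorithm 1 and $\ell=k$ in Algorithm 2. For disjoint $F,G\subseteq[n]$, let

$$H_q(F,G)=\mathbb E\big[q(\mathbf 1_S);\ F\subseteq S,\ G\cap S=\emptyset\big].$$

Introduce indeterminates $z,w,\theta$. Put $\sigma_i=x_iz$ for $i\notin G$ and $\sigma_i=0$ for $i\in G$. Put $\rho_i=x_iw+y_i(1+\theta x_i)$ for $i\notin F$ and $\rho_i=0$ for $i\in F$. Since $q$ is multi-affine, for $z,w,\theta>0$ we have

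$$\Phi(z,w,\theta):=\sum_{U\subseteq[n]}q(\mathbf 1_U)\prod_{i\in U}\sigma_i\prod_{i\notin U}\rho_i
=q\Big(\frac{\sigma_1}{\sigma_1+\rho_1},\dots,\frac{\sigma_n}{\sigma_n+\rho_n}\Big)\prod_{i\in[n]}(\sigma_i+\rho_i).$$

The polynomial $\Phi$ has degree at most $n$ in each variable, so it can be interpolated from its values on $[n+1]^3$.

If $j<n$, the coefficient of $z^\ell w^{j-\ell}\theta$ is the sum of $P(R)v(R)q(\mathbf 1_U)$ over all $U\subseteq R$ with $|U|=\ell$, $|R|=j$, $F\subseteq U$ and $G\cap U=\emptyset$. Dividing it by $W_j\binom j\ell$ gives the value of $H_q(F,G)$ conditioned on $h$. If $j=n$, we instead divide the coefficient of $z^\ell w^{n-\ell}$ by $x^{[n]}\binom n\ell$.

Thus we can compute $H_q(F,G)$. The choice $q\equiv1$ gives the probability $H_1(F,G)$ of the conditioning event. Starting from $F=G=\emptyset$, place each element in $F$ or in $G$ so as to maximize $H_q/H_1$ among the choices with $H_1>0$. This conditional expectation never decreases, and the final $F$ is the required set. $\square$

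We cannot directly compute conditional expectations over all strata at once. Instead, we keep the unprocessed strata fractional and scale them down.

> **Algorithm 3** (Deterministic Rounding of a Stratified Design)
>
> 1. Input a feasible solution $x$ of the relaxation and a number $\beta\in(0,1]$. Set $z=\beta x$.
> 2. For $s=1,\dots,r$:
>    - Let $q$ be $p$ as a function of the variables in $N_s$, with the other variables fixed at $z$.
>    - Apply Proposition 5 to $q$ and $(x_i)_{i\in N_s}$ with parameters $(m_s,k_s)$, obtaining $S_s\subseteq N_s$.
>    - Replace $(z_i)_{i\in N_s}$ by $\mathbf 1_{S_s}$.
> 3. Output $S=\bigcup_sS_s$.

**Theorem 3.** *For rational data and any rational feasible solution $x$ of the relaxation of (4), Algorithm 3 runs in polynomial time and has the following guarantees.*

*(i) Suppose that $k_s\ge m_s$ for all $s$, and that $\beta\le\min_s\alpha(m_s,k_s)$ is rational. When based on Algorithm 2, it outputs $S$ with $|S\cap N_s|=k_s$ for all $s$ and $f(\mathbf 1_S)\ge\beta f(x)$.*

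*(ii) For arbitrary quotas and $\beta=1$, when based on Algorithm 1, it outputs $S$ with $k_s\le|S\cap N_s|\le k_s+m_s-1$ for all $s$ and $f(\mathbf 1_S)\ge f(x)$.*

*Proof.* In iteration $s$, the polynomial $q$ has nonnegative coefficients and degree at most $m_s$. Proposition 5, together with Theorem 2 in case (i) or Theorem 1 in case (ii), gives $q(\mathbf 1_{S_s})\ge q\big((\beta x_i)_{i\in N_s}\big)$. So $p(z)$ never decreases, and

$$p(\mathbf 1_S)\ge p(\beta x)\ge\beta^mp(x).$$

Every evaluation of $q$ is an $m\times m$ determinant with rational entries of polynomial size, which gives the running time. $\square$

The relaxation can be solved to any accuracy in polynomial time. Part (i) therefore gives a deterministic $(1-\epsilon)\min_s\alpha(m_s,k_s)$-approximation for (4), for every $\epsilon>0$.

## 6. Closing Remarks and Conclusion

**Closing Remarks:** First, the guarantees in expectation hold for every polynomial of degree at most $m$ with nonnegative coefficients. Lowering all positive exponents to $1$ preserves its values on $\{0,1\}^n$ and can only increase its value at $x$. This covers experiments whose information matrices have arbitrary rank.

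Second, Theorem 1 bounds the relaxation by an Eulerian average of integer optima. For one stratum, with the budget shown as an argument,

$$\hat w(k)^m\ \le\ \sum_{h=0}^{m-1}\frac{A(m,h)}{m!}\;w^*\big(\min\{n,k+h\}\big)^m .$$

Third, the sharp constant does not extend from disjoint quotas to nested ones. Let $x_i=k/n$ on a set $N$ of $n$ elements, where $k\ge2$, and add two elements with $x_i=1/2$. Require $|S\cap N|\le k$ and $|S|\le k+1$. Selecting both new elements forces $|S\cap N|\le k-1$, so (1) with $m=2$ implies

$$\alpha^2k^2(1-1/n)\ \le\ \mathbb E\,(|S\cap N|)_2\ \le\ k(k-1)-\tfrac12(k-1)\alpha^2 .$$

This fails for $\alpha=\alpha(2,k)$ when $n$ is large.

Finally, our optimality statements concern distributions that satisfy (1). We do not claim that $\alpha(m,k)$ is the integrality gap of (4), since rounding that examines the vectors may do better.

**Conclusion:** An overflow with the Eulerian law suffices for $m$-wise positive correlation without loss. When no overflow is allowed, the best constant is exactly $[(k)_m/k^m]^{1/m}$. Both distributions are explicit and yield deterministic algorithms for stratified designs. We leave open whether $\alpha=1-O(m/k)$ is attainable for every laminar family of quotas that are all at least $k$.

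## Appendix A. Proofs

In A.1 and A.2, write $X=x(T)$ and $Y=\sum_{i\in T}y_i=m-X$. Then

$$D=\sum_{i\in T}y_i(X-x_i)=\sum_{i\in T}x_i(Y-y_i).$$

### A.1. Proof of Proposition 1

Define

$$c=\max\{Y-b,\,0\},\qquad \gamma_i=\frac{x_i}{c+(b+1)x_i}\quad(i\in T).$$

The proposition follows at once from the next two claims.

**Claim 1.** $\ \tau-\tau_T\le\tau\sum_{i\in T}\gamma_iy_i$.

*Proof.* If $|B|=k+b$ and $T\subseteq B$, then (5) gives $v(B)=u(B)-b\ge Y-b$. Since also $v(B)\ge0$, we have $\tau_T\ge c$.

For each $K\subseteq T$ with $\mathbb P_b[T\setminus B=K]>0$, let $v_K=\mathbb E_b[v(B)\mid T\setminus B=K]$. In particular, $v_\emptyset=\tau_T$. Under this conditioning, $B\setminus T$ is the independent sample of $[n]\setminus T$ conditioned to have size $k+b-m+|K|$. By Lemma 2, each element outside $T$ is absent with probability no larger than when $K=\emptyset$. Therefore

$$d:=v_K-\tau_T\ \le\ x(K).$$

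We next show that

$$d\ \le\ \sum_{i\in K}\gamma_i\,(v_K+bx_i).\tag{10}$$

This is clear if $d\le0$. If $d>0$, then $K\ne\emptyset$ and $v_K\ge c+d$. For each $i\in K$,

$$\gamma_i(v_K+bx_i)\ \ge\ x_i\,\frac{d+(c+bx_i)}{x_i+(c+bx_i)}\ \ge\ x_i\min\Big\{1,\frac d{x_i}\Big\}\ \ge\ x_i\,\frac d{x(K)} .$$

The last step uses $d\le x(K)$ and $x_i\le x(K)$. Summing over $i\in K$ proves (10).

Finally, average (10) over $K=T\setminus B$ under $\mathbb P_b$ and apply Lemma 1:

$$\tau-\tau_T\ \le\ \sum_{i\in T}\gamma_i\,\mathbb E_b\big[v(B)+bx_i;\ i\notin B\big]=\tau\sum_{i\in T}\gamma_iy_i .\qquad\diamond$$

**Claim 2.** $\ b(m-b)\sum_{i\in T}\gamma_iy_i\le D$.

*Proof.* We have $m-b=X+Y-b\le X+c$. Expanding both sides verifies the identity

$$(X-x_i)\big(c+(b+1)x_i\big)-b(X+c)x_i=(c+x_i)\big(X-(b+1)x_i\big).$$

Put $\omega_i=\dfrac{(1-x_i)(c+x_i)}{c+(b+1)x_i}\ge0$. Then

$$\begin{aligned}
D-b(m-b)\sum_{i\in T}\gamma_iy_i
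&\ \ge\ \sum_{i\in T}y_i\big[X-x_i-b(X+c)\gamma_i\big]=\sum_{i\in T}\omega_i\big(X-(b+1)x_i\big)\\
&\ \ge\ \sum_{i\in T}\omega_i\,(X-mx_i)=\sum_{\{i,l\}\subseteq T}(\omega_i-\omega_l)(x_l-x_i).
\end{aligned}$$

The second inequality uses $b+1\le m$. The functions $1-\xi$ and $(c+\xi)/(c+(b+1)\xi)$ are nonnegative and nonincreasing on $(0,1]$. Hence $\omega_i$ is a nonincreasing function of $x_i$, and every term of the last sum is nonnegative. $\diamond$

This completes the proof of Proposition 1. $\square$

### A.2. Proof of Proposition 2

Let $j=k+b-1$. The right side of (8) is at most $X$. We distinguish three cases.

(i) If $j\ge n$, the left side of (8) equals $m\ge X$.

(ii) Suppose $j=n-1$, so that $\sum_{l\in[n]}y_l=n-k=b$. The set $R=[n]\setminus\{l\}$ has weight $P(R)v(R)=x^{[n]}y_l$, so $\mu_j$ omits $l$ with probability $y_l/b$. The left side of (8) equals $b(1-Y/b)+(m-b)=X$.

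(iii) Suppose $j\le n-2$. Let $B'=B\setminus T$, and define

$$v'=\sum_{l\notin T\cup B'}x_l,\qquad u'=\sum_{l\in B'}y_l .$$

For each integer $t$, put $P'_t=\mathbb P[|B'|=t]$ and $W'_t=\mathbb E[v';\,|B'|=t]$. Both vanish for $t<0$.

For $U\subseteq[n]\setminus T$ and $l\notin T\cup U$, we have $\mathbb P[B'=U]\,x_l=\mathbb P[B'=U\cup\{l\}]\,y_l$. Summing gives $W'_{t-1}=\mathbb E[u';\,|B'|=t]$. Also, $u'-v'=|B'|-(k-X)$. With $s=k+b-m$, these two facts give

$$W'_{s-1}=W'_s+(b-Y)P'_s.\tag{11}$$

The same argument applied to $B$ gives $W_j=W_{j+1}+b\,\mathbb P[|B|=j+1]$. Equivalently,

$$\frac{W_j}{W_{j+1}}=1+\frac b\tau,\qquad\text{where }\tau=\mathbb E_b[v(B)]>0.\tag{12}$$

Let $\Lambda=W_j/x^T>0$. By (6), (11) and (12),

$$\Lambda\,\pi_j(T)=W'_{s-1}=W'_s+(b-Y)P'_s,\qquad \Lambda\,\pi_{j+1}(T)=\Big(1+\frac b\tau\Big)W'_s .$$

For $i\in T$, separating the sets that contain $i$ from those that do not gives

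$$\Lambda\,x_i\,\pi_j(T\setminus\{i\})=x_iW'_{s-1}+y_i\big(W'_s+x_iP'_s\big)=W'_s+x_i(b-Y+y_i)P'_s .$$

The sum of the last expression over $i\in T$ is $mW'_s+(bX-D)P'_s$. Using $X+Y=m$, we find that $\Lambda$ times the left side of (8), minus $\Lambda$ times its right side, equals

$$b(m-b)\,\frac{W'_s}{\tau}+\big(D-b(m-b)\big)P'_s.\tag{13}$$

If $P'_s=0$, then $W'_s=0$ and (13) vanishes. Otherwise, $\mathbb P_b[T\subseteq B]>0$ and $W'_s=\tau_TP'_s$. In that case (13) equals

$$\frac{P'_s}{\tau}\big[D\tau-b(m-b)(\tau-\tau_T)\big],$$

which is nonnegative by Proposition 1. $\square$

### A.3. Proof of Lemma 3

For $t=m$ the two sides are equal, so let $t<m$. Write $\nabla g(z)=g(z)-g(z-1)$, and let $U_1,\dots,U_t$ be independent and uniform on $[0,1]$. Then

$$\nabla^t(z)_m=(m)_t\,(z-t)_{m-t},\qquad \nabla^tz^m=(m)_t\;\mathbb E\,(z-U_1-\dots-U_t)^{m-t}.$$

Apply $\nabla^t$ to (3) at $z=k$. Jensen's inequality and the arithmetic–geometric mean inequality give

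$$\mathbb E\,(k+J-t)_{m-t}=\mathbb E\,(k-U_1-\dots-U_t)^{m-t}\ \ge\ (k-t/2)^{m-t}\ \ge\ \big[k(k-t)\big]^{(m-t)/2}.$$

It therefore suffices to prove

$$\alpha(t,k)^t\,(1-t/k)^{(m-t)/2}\ \ge\ \alpha(m,k)^t.\tag{14}$$

Let $\varphi(l)=-\log(1-l/k)$ and $\psi(d)=-\log\alpha(d,k)=\frac1d\sum_{l=0}^{d-1}\varphi(l)$. Since $\varphi$ is convex and $\varphi(0)=0$, the ratio $\varphi(l)/l$ is nondecreasing on $(0,k)$. For $t\le d\le m-1$, it follows that $\psi(d)\le\frac{d-1}{2d}\varphi(d)$. Hence

$$\psi(d+1)-\psi(d)=\frac{\varphi(d)-\psi(d)}{d+1}\ \ge\ \frac{\varphi(d)}{2d}\ \ge\ \frac{\varphi(t)}{2t}.$$

Summing over $d$ gives $t\,\psi(m)\ge t\,\psi(t)+\frac{m-t}2\,\varphi(t)$, which is (14). $\square$

### A.4. Proof of Proposition 4

(i) Let $x$ have $k-1$ coordinates equal to $1$ and $m$ coordinates equal to $1/m$. An $m$-wise $1$-positively correlated set contains the first group with probability $1$. It contains the second group with probability at least $m^{-m}$. Its size is therefore $k+m-1$ with positive probability.

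(ii) The function $(z)_m$ is nondecreasing on the nonnegative integers. Thus (9) and admissibility give, for all $n\ge k$,

$$\mathbb E\,\big(\min\{n,k+J\}\big)_m\ \ge\ k^m\,\frac{(n)_m}{n^m}.\tag{15}$$

We may assume $\mathbb EJ<\infty$. Fix an integer $L\ge2$, take $n=Lk$ with $k\ge m$, and define

$$Z_k=k\left[\frac{(\min\{Lk,\,k+J\})_m}{k^m}-1\right].$$

Then $-\binom m2\le Z_k\le mL^{m-1}J$, and $Z_k\to mJ-\binom m2$ pointwise as $k\to\infty$. By (15),

$$\mathbb EZ_k\ \ge\ k\left[\frac{(Lk)_m}{(Lk)^m}-1\right],$$

and the right side tends to $-\binom m2/L$. Dominated convergence gives $m\,\mathbb EJ\ge\binom m2(1-1/L)$. Now let $L\to\infty$.

(iii) Letting $n\to\infty$ in (15) gives $\mathbb E\,(k+J)_m\ge k^m$. Suppose that equality holds for every $k\ge1$. Then $J$ has a finite $m$th moment, and $\mathbb E\,(z+J)_m=z^m$ as polynomials in $z$. Setting $z=0$ shows that $J\le m-1$ almost surely. Setting $z=1,2,\dots,m$ then determines $\mathbb P[J=m-1],\ \mathbb P[J=m-2],\dots,\mathbb P[J=0]$ in turn. By (3), this unique law is the Eulerian law. $\square$
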